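# Multilevel Particle Filters that Keep the Forward Rate Uniformly in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multilevel Monte Carlo filtering of Markov processes that can be simulated only after discretization, in particular piecewise deterministic Markov processes (PDMPs). The usual coupled resampling loses half of the variance rate of the underlying scheme. We introduce a particle method that carries the difference of two consecutive discretized filters as a cloud of weighted pairs, and cancels opposite weights on a fixed finite net. We prove that it keeps the full rate, up to a logarithm for singular kernels. The bound is uniform in time and holds on any compact metric space, and the cost is linear in the number of particles. The assumptions are forgetting of the exact filter and coupling conditions over finite horizons. Consequently, stochastic Hodgkin–Huxley neurons can be filtered with mean square error $\mathcal O(\epsilon^2)$ at all times, at cost $\mathcal O(\epsilon^{-2})$ per observation. For elliptic diffusions on a torus, including chaotic ones, the cost per observation has the order of the forward multilevel method.

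## 1 Introduction

Many hidden processes must be discretized before they can be simulated. A PDMP is an example, because the differential equation that it follows between jumps rarely has an explicit solution. With a first order solver, a particle filter needs work $\mathcal O(\epsilon^{-3})$ per observation to reach a mean square error (MSE) of order $\epsilon^2$.

Without observations, multilevel Monte Carlo (MLMC) removes this overhead [11]. Suppose that a path with step $\Delta_l=2^{-l}$ costs $\Delta_l^{-\gamma}$, and that consecutive levels can be coupled with mean square discrepancy $\Delta_l^\beta$. We call $\beta$ the forward rate. If $\beta>\gamma$, the cost of MLMC is $\mathcal O(\epsilon^{-2})$.

The multilevel particle filter of Jasra, Kamatani, Law and Zhou [15] resamples two levels with a maximal coupling, which replaces $\beta$ by $\beta/2$. Avoiding this loss has been a central question since then; see [17]. For PDMPs, Lemaire, Thieullen and Thomas [20] obtain $\beta=2$ by forcing both levels to make the same jumps and correcting with a Radon–Nikodym derivative. Jasra, Kamatani and Maama [16] combine this change of measure with coupled resampling. Their bound again has half the forward rate. It concerns a fixed time, rests on an unproved convergence hypothesis, and suggests a cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$.

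Several remedies are known. In one dimension, a quantile coupling preserves the rate of the asymptotic variance [1, 18]. In higher dimensions, resampling has been replaced by optimal transport [12], entropic transport [22] or Schrödinger bridges [3]. One can also give both levels the same ancestors and correct with weights [7]. This preserves the rate over a fixed horizon, but the weights accumulate with time. To our knowledge, no method of linear cost has been proved to keep the forward rate uniformly in time and in arbitrary dimension from simulation alone.

In this article we give such a method. We approximate the difference of the two filters directly, by a sum of terms $w(\delta_x-\delta_{x'})$. These terms are resampled in proportion to $w$ times the distance between their endpoints, and they are moved with a change of measure of the kind used in [16, 20]. Bayes' rule keeps creating unpaired masses of both signs. We pair them again by solving a transport problem whose size depends on neither the level nor the number of particles. This step lets the representation inherit the forgetting of the filter. The outcome is that the MLMC complexity theorem holds for filtering, per observation and uniformly in time, with the forward rates.

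Some ingredients have precedents. Signed particles have been used for derivatives of filters [6], with time-uniform bounds when transition densities are available [9]. Pairs of opposite sign appear in measure-valued differentiation [14], and cancellation of signed particles is standard in fermion Monte Carlo [5]. Our local coupling condition is a form of asymptotic coupling [13], and Lemma A.1 is a perturbation argument in the manner of [19].

Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 applies them to PDMPs and diffusions. The appendix contains the assumptions and proofs.

## 2 Model and Methodology

### 2.1 Process

Let $(\mathsf X,d)$ be a compact metric space with $d\le1$. For a function $\varphi$ and a finite signed measure $\mu$, set

$$\|\varphi\|=\max\{\|\varphi\|_\infty,\mathrm{Lip}(\varphi)\},\qquad \|\mu\|=\sup_{\|\varphi\|\le1}|\mu(\varphi)|.$$

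The signal starts at $x_0$ and moves from time $n-1$ to time $n$ with a Markov kernel $M_n$. Its discretization at level $l$ has kernels $M_n^l$.

#### 2.1.1 Coupling Discretizations

A *weighted coupling* of two laws on paths of length $k$ is a random triple $(X,X',R)$ with $R\ge0$. The path $X=(X_1,\dots,X_k)$ has the first law. For bounded measurable $h$, the quantity $\mathbb E[R\,h(X')]$ is the expectation of $h$ under the second law. The discrepancy of the triple is

$$\chi=|R-1|+\sum_{j=1}^k d(X_j,X'_j).$$

We use two weighted couplings, neither of which depends on the observations.

- The *cross-level coupling* joins paths of levels $l$ and $l-1$ from a common starting point. It is the input of forward MLMC.
- The *same-level coupling* joins two paths of one level whose starting points are at distance at most $r_k>0$. It brings them closer together.

### 2.2 Filter and Multilevel Identity

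Fix the observations, and let $g_n(x)$ be the likelihood of the $n$th one. Define

$$Q_n(x,dy)=M_n(x,dy)g_n(y),\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad \Phi_{s,t}(\mu)=\frac{\mu Q_{s,t}}{\mu Q_{s,t}(1)}.$$

The filter is $\pi_n=\Phi_{0,n}(\delta_{x_0})$. A superscript $l$ denotes the same objects built from $M^l_n$. With $D^l_n=\pi_n^l-\pi_n^{l-1}$, we have

$$\pi_n^L=\pi_n^{l_0}+\sum_{l=l_0+1}^L D_n^l .$$

The differences satisfy their own recursion. For given $s$ and $j\geq1$, put

$$F_j=\pi_s^l\big(Q^l_{s,s+j}-Q^{l-1}_{s,s+j}\big)+D^l_sQ^{l-1}_{s,s+j},\qquad Z_j=\pi_s^lQ^l_{s,s+j}(1),\qquad W_j=Z_j-F_j(1).$$

Then $F_j=Z_j\pi^l_{s+j}-W_j\pi^{l-1}_{s+j}$, and therefore

$$D^l_{s+j}=\frac{F_j-F_j(1)\,\pi^l_{s+j}}{W_j}.\tag{2.1}$$

In (2.1), the filter $\pi^l$ is always multiplied by something small. An ordinary particle filter will therefore approximate it well enough.

### 2.3 Particle Filter and Multilevel Particle Filter

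Time is divided into blocks of a fixed length $k$. For a block starting at $s\in\{0,k,2k,\dots\}$, write $G_j(X)=\prod_{p=1}^jg_{s+p}(X_p)$.

**Algorithm 1 (Particle filter at level $l$).** Start with $S$ particles at $x_0$. Let $\nu_s$ be the empirical measure of the particles at time $s$.

1. Simulate a level-$l$ path $X^i$ of length $k$ from each particle, independently.
2. For $j=1,\dots,k$, compute
$$\hat Z_j=\frac1S\sum_iG_j(X^i),\qquad \hat\pi_{s+j}=\frac1{S\hat Z_j}\sum_iG_j(X^i)\delta_{X^i_j}.$$
3. Draw $S$ new particles independently from $\hat\pi_{s+k}$.

A *dipole* is a measure $w(\delta_x-\delta_{x'})$ with $w>0$ and $x\ne x'$. A negative weight is handled by swapping the endpoints. The *size* of a list of dipoles is $\sum w\,d(x,x')$, and it bounds the norm of their sum.

Fix $r\in(0,1]$ and a measurable map $\Pi$ from $\mathsf X$ onto a set of $J<\infty$ points, with $d(x,\Pi x)\le r$. We also write $\Pi m$ for the image of a measure $m$.

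**Algorithm 2 (Difference filter at level $l$).** The state at time $s$ consists of the particles of Algorithm 1 and a list of dipoles, with sum $\hat D_s^l$ and size $\Lambda_s$. The list is empty at time $0$.

1. *Sampling.* Generate the following triples independently.
   - From each particle, draw a triple from the cross-level coupling and give it the coefficient $a=1/S$. The first paths of these triples serve as the paths $X^i$ of Algorithm 1.
   - If $\Lambda_s>0$, draw $S$ dipoles with replacement, with probabilities $w\,d(x,x')/\Lambda_s$. Give each the coefficient $a=\Lambda_s/(S\,d(x,x'))$. If $d(x,x')\le r_k$, draw a triple from the same-level coupling at level $l-1$. Otherwise draw independent level-$(l-1)$ paths from $x$ and $x'$, set $R=1$, and call the triple *long*.

2. *Estimation.* For $j=1,\dots,k$, sum over all triples to form
$$\hat F_j=\sum a\big\{G_j(X)\delta_{X_j}-R\,G_j(X')\delta_{X'_j}\big\},\qquad \hat W_j=\max\{\hat Z_j-\hat F_j(1),\hat Z_j/2\}.$$
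Report
$$\hat D^l_{s+j}=\frac{\hat F_j-\hat F_j(1)\hat\pi_{s+j}}{\hat W_j}.$$

3. *Re-pairing.* For each triple that is not long, write its term in $\hat F_k$ as
$$aG_k(X)(\delta_{X_k}-\delta_{X'_k})+a\{G_k(X)-R\,G_k(X')\}\delta_{X'_k},$$
and keep the first part as a dipole. Let $m_0$ be the list of all remaining weighted points, including both points of each long triple. Put $m=m_0-m_0(1)\hat\pi_{s+k}$.
   - For each point $b\delta_y$ of $m$, add the dipole $b(\delta_y-\delta_{\Pi y})$.
   - What remains is $\Pi m$, which has total mass zero. Add the dipoles of an optimal transport plan, for the cost $d$, between its positive and negative parts.
   - Divide the weights of all kept and added dipoles by $\hat W_k$. They form the new list.

4. *Resampling.* Carry out step 3 of Algorithm 1.

Re-pairing changes only the representation: the new list sums exactly to $\hat D^l_{s+k}$. In particular, the net introduces no bias. The list has at most $6S+J^2$ entries, so the work is linear in $S$.

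We run Algorithm 1 at level $l_0$ and Algorithm 2 at levels $l_0+1,\dots,L$. The runs are independent, and level $l$ uses $S_l$ particles. The multilevel estimator is

$$\hat\pi^{\rm ML}_n=\hat\pi_n^{l_0}+\sum_{l=l_0+1}^L\hat D_n^l .$$

## 3 Theoretical Considerations

Assumptions (A1–5) are stated in Appendix A.1. They require log-Lipschitz likelihoods, summable forgetting of the exact filter, weak order $\alpha$, forward rate $\beta\le2\alpha$, and a contracting same-level coupling. One simulation at level $l$ costs $\mathcal O(\Delta_l^{-\gamma})$.

We say that the scheme is *smoothing* if $\|M_n^l\psi\|\le C\|\psi\|_\infty$ for all $n$, $l$ and bounded measurable $\psi$. Put $\kappa_l=1$ in that case, and $\kappa_l=l$ otherwise.

**Theorem 3.1.** *Assume (A1–5). There exist $k$, $r>0$, $l_0$, $S_0$ and $C<\infty$ such that, for all $l>l_0$, $S\ge S_0$ and $\|\varphi\|\le1$,*

$$\sup_{n\ge1}\mathbb E\big[(\hat D_n^l-D_n^l)(\varphi)^2\big]\le C\,\frac{\Delta_l^\beta+\kappa_l\Delta_l^{2\alpha}}{S},$$

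$$\sup_{n\ge1}\big|\mathbb E\big[(\hat D_n^l-D_n^l)(\varphi)\big]\big|\le C\,\frac{\Delta_l^{\beta/2}+\kappa_l\Delta_l^{\alpha}}{S}.$$

*Proof.* These are Lemmata A.5 and A.6. ∎

**Theorem 3.2.** *Assume (A1–5). If $\beta\le\gamma$, assume also that $2\alpha>\beta$ or that the scheme is smoothing. There is $C<\infty$ such that, for each $\epsilon\in(0,1/2)$, one can choose $L$ and $(S_l)$ with*

$$\sup_{n\ge1}\ \sup_{\|\varphi\|\le1}\mathbb E\big[(\hat\pi^{\rm ML}_n-\pi_n)(\varphi)^2\big]\le C\epsilon^2,$$

*and with expected cost per observation at most*

$$C\epsilon^{-2}\ \ (\beta>\gamma),\qquad C\epsilon^{-2}\log(\epsilon)^2\ \ (\beta=\gamma),\qquad C\epsilon^{-2-(\gamma-\beta)/\alpha}\ \ (\beta<\gamma).$$

*Proof.* Let $L$ be the smallest level above $l_0$ with $\Delta_L^\alpha\le\epsilon$. By Lemma A.2, $\|\pi_n^L-\pi_n\|\le C\epsilon$ for all $n$. Put

$$\Sigma=\sum_{l=l_0}^L\Delta_l^{(\beta-\gamma)/2},\qquad S_l=S_0+\big\lceil\epsilon^{-2}\Sigma\,\Delta_l^{(\beta+\gamma)/2}\big\rceil .$$

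The cost per observation is at most $C(\epsilon^{-2}\Sigma^2+\epsilon^{-\gamma/\alpha})$. Since $\beta\le2\alpha$, this has the stated order in each case. By Lemma A.3, level $l_0$ contributes at most $C/S_{l_0}\le C\epsilon^2$ to the MSE.

If $\beta>\gamma$, Theorem 3.1 and Minkowski's inequality bound the $\mathbb L_2$ error of the other levels by

$$C\epsilon\sum_l l^{1/2}\Delta_l^{(\beta-\gamma)/4}\le C\epsilon .$$

If $\beta\le\gamma$, the terms containing $\kappa_l$ are dominated by the others. The levels are independent, so their total variance is at most $C\sum_l\Delta_l^\beta/S_l\le C\epsilon^2$. Since $S_l\ge\max\{1,\epsilon^{-2}\Delta_l^\beta\}$, their total bias is at most

$$C\sum_l\min\{\Delta_l^{\beta/2},\epsilon^2\Delta_l^{-\beta/2}\}\le C\epsilon. \qquad ∎$$

These are the three regimes of forward MLMC [11]. Under our assumptions, a method that only simulates the signal cannot improve the order $\epsilon^{-2}$. Indeed, the assumptions cover the estimation of a new Bernoulli mean at each time.

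Weights are essential for PDMPs. Suppose that a pair $(X,X')$ has the exact marginals $\pi_n^l$ and $\pi_n^{l-1}$. Let $A$ be a set determined by the discrete component, and let $p=|D_n^l(A)|$. The variable $1_A(X)-1_A(X')$ is integer valued, so its variance is at least $p(1-p)$. When $p$ has order $\Delta_l$, independent unweighted pairs therefore cannot reach the rate $\beta=2$.

Apart from the constants in the assumptions, the geometry of $\mathsf X$ enters only through $J$. One can take $S_0$ of order $J^2$, and the constant in Theorem 3.1 does not depend on $J$. The net may nevertheless be very large in high dimension. The values of $k$, $r$ and $l_0$ supplied by the proof are conservative, and we report no numerical experiments.

## 4 Examples

### 4.1 PDMPs and Biological Neuron Models

Let $\mathsf X=\mathsf U\times\mathsf V$. Here $\mathsf U$ is a finite set of modes, and $\mathsf V$ is a compact metric space whose distance $|v-v'|$ is at most one. Put $d=|v-v'|$ when the modes agree, and $d=1$ otherwise.

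As in [16, 20], the process is built by thinning. Candidate times form a Poisson process of rate $\lambda^\star$. At a candidate time, the mode moves from $u$ to $u'$ with probability $P(u,u';v)$, where $u'=u$ is allowed. The *skeleton* consists of the candidate times and the successive modes. Given the skeleton, the continuous component follows a deterministic path $V^l_t(v)\in\mathsf V$ from $v$. The exact flow corresponds to $l=\infty$, and the solver restarts at integer times.

**(D1)** Each function $P(u,u';\cdot)$ is either identically zero, or Lipschitz and strictly positive. The pairs of the second kind form a strongly connected graph on $\mathsf U$.

**(D2)** There is $a>0$ such that, on every unit time interval, for every skeleton and all large $l\le\infty$,

$$|V_t^l(v)-V_t^l(v')|\le e^{-at}|v-v'|,\qquad |V^l_t(v)-V^\infty_t(v)|\le C\Delta_l\qquad(0\le t\le1).$$

Computing the path costs $\mathcal O(\Delta_l^{-1})$, plus $\mathcal O(1)$ per candidate time.

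**Proposition 4.1.** *Under (A1) and (D1–2), assumptions (A2–5) hold with $\alpha=1$, $\beta=2$ and $\gamma=1$. Hence the level differences have MSE at most $Cl\Delta_l^2/S$, and the cost per observation is $\mathcal O(\epsilon^{-2})$, uniformly in time.*

These kernels need not have densities, and kernels started from different points may have mutually singular parts. The classical two-sided mixing condition is therefore unavailable.

In a conductance-based neuron, $u$ records the states of finitely many channels, and the voltage satisfies

$$\dot v=I(t)-\sum_ic_i(u)(v-E_i).$$

The conductances $c_i$ are nonnegative and include a positive leak. Let $I$ be bounded and Lipschitz. For small $h$, an Euler step of length $h$ multiplies voltage differences by $1-h\sum_ic_i(u)\in(0,e^{-ah}]$, and it preserves a large interval. Local errors are $\mathcal O(h^2)$. So (D2) holds after rescaling, for the Euler scheme restarted at candidate times. The usual opening and closing rates are smooth and positive, which gives (D1) when $\lambda^\star$ exceeds the largest total jump rate.

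Proposition 4.1 thus covers the stochastic Hodgkin–Huxley model and the $I_K+I_L$ model of [16]. It does not cover the Morris–Lecar example of [16], whose voltage flow is not contracting at the parameter values used there.

### 4.2 Elliptic Diffusions

Let $dX_t=b(X_t)dt+\sigma(X_t)dB_t$ on a flat torus of any dimension, with $b$ and $\sigma$ smooth and $\sigma$ invertible. Let $d$ be the flat distance truncated at one, and use the Euler scheme.

**Proposition 4.2.** *Under (A1), assumptions (A2–5) hold with $\alpha=\beta=\gamma=1$. If $\sigma$ is constant, they hold with $\beta=2$ and the scheme is smoothing. Uniformly in time, the cost per observation is therefore $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ in general, and $\mathcal O(\epsilon^{-2})$ for constant $\sigma$.*

The corresponding costs in [15], at a fixed time, are $\mathcal O(\epsilon^{-5/2})$ and $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. Our drift is arbitrary, so paths driven by the same noise may separate exponentially fast.

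## A Proofs

Section A.1 lists the assumptions, and Section A.2 transfers forgetting to the discretized filters. Section A.3 contains the main estimate, a time-uniform bound on the size of the list. Sections A.4 and A.5 deduce Theorem 3.1. Section A.6 treats the examples. We write $\|\cdot\|_2$ for the $\mathbb L_2$ norm of a random variable.

### A.1 Assumptions

All constants are uniform in time and in the starting points. Conditions on levels are needed only for large $l$.

**(A1)** The likelihoods are positive and $\sup_n\mathrm{Lip}(\log g_n)<\infty$.

**(A2)** The numbers $\rho_j=\sup_{s,x,x'}\|\Phi_{s,s+j}(\delta_x)-\Phi_{s,s+j}(\delta_{x'})\|$ are summable.

**(A3)** For some $\alpha>0$, we have $\|M_n\varphi\|\le C\|\varphi\|$ and $\|M^l_n\varphi-M_n\varphi\|_\infty\le C\Delta_l^\alpha\|\varphi\|$.

**(A4)** There is $\beta\in(0,2\alpha]$ such that, for each $k$, one can simulate a cross-level coupling with $\mathbb E[\chi^2]\le C_k\Delta_l^\beta$.

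**(A5)** There are numbers $\theta_k\to0$ with the following property. For each $k$ there are $r_k>0$ and $l_k$ such that, for $l\ge l_k$ and $d(x,x')\le r_k$, one can simulate a same-level coupling from $(x,x')$ with

$$\mathbb E[\chi^2]\le C_k\,d(x,x')^2,\qquad \mathbb E\big[G_k(X)\,d(X_k,X'_k)\big]\le\theta_k\,d(x,x')\,\mathbb E[G_k(X)].$$

For the cost statements, a draw in (A4) or (A5) has expected cost at most $C_k\Delta_l^{-\gamma}$, where $\gamma>0$. So do evaluations of $g_n$, $d$, $\Pi$ and $\varphi$ at the simulated points.

For a Lipschitz observation function, (A1) holds for every data record under Laplace or Student noise, and for every bounded record under Gaussian noise. Assumption (A2) concerns only the exact filter. Assumptions (A3) and (A4) are the usual hypotheses of forward MLMC.

Rescaling $g_n$ changes neither the filter nor the algorithms. We therefore take $\underline g\le g_n\le1$ with $\underline g>0$. For any weighted coupling, any $j\le k$ and $\|\varphi\|\le1$, we then have

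$$\big|G_j(X)\varphi(X_j)-R\,G_j(X')\varphi(X_j')\big|\le C_k\chi.\tag{A.1}$$

Next, $Q^l_{s,t}-Q_{s,t}=\sum_{p=s+1}^t Q^l_{s,p-1}(Q_p^l-Q_p)Q_{p,t}$. So (A3) gives

$$\|Q^l_{s,t}\varphi-Q_{s,t}\varphi\|_\infty\le C_k\Delta_l^\alpha\|\varphi\|\qquad(t-s\le k).\tag{A.2}$$

### A.2 Stability Proofs

Put $z_{s,t}=\inf_xQ_{s,t}1(x)$. Then $z_{s,t}\ge z_{s,p}z_{p,t}$ for $s\le p\le t$, and $\underline g^{\,t-s}\le z_{s,t}\le1$.

**Lemma A.1.** *There are $H,\Gamma\geq1$ with the following property. For each $\theta>0$ there are $k$ and $l_0\geq l_k$ such that $\theta_k\le\theta$ and, for all $s$, $l\ge l_0$ and $\|\varphi\|\le1$, the kernel $Q=Q^l_{s,s+k}/z_{s,s+k}$ satisfies*

$$\tfrac12\le Q1\le2H,\qquad\|Q\varphi\|\le\Gamma,\qquad\|Q(\varphi-c)\|\le\theta.\tag{A.3}$$

*Here $c=\Phi_{s,s+k}(\delta_{x_0})(\varphi)$, which does not depend on $l$.*

*Proof.* We have

$$Q_{s,t}1(x)=\prod_{p=s}^{t-1}\Phi_{s,p}(\delta_x)(M_{p+1}g_{p+1}).$$

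The functions $M_{p+1}g_{p+1}$ are uniformly Lipschitz and bounded below. Hence (A2) gives $Q_{s,t}1\le Hz_{s,t}$ for all $s\le t$, with a constant $H$.

Choose $k_1$ with $\theta_{k_1}\le1/(4H)$. Let $k=qk_1$ for an integer $q$, and let $t=s+k$. By (A.2), once $l$ is large depending on $k$,

$$z_{p,p'}/2\le Q^l_{p,p'}1\le2Hz_{p,p'}\qquad(s\le p\le p'\le t).$$

This proves the first claim.

For Lipschitz $\phi$, put $\phi_p=Q^l_{p,t}\phi/z_{p,t}$. With $p'=p+k_1\le t$, the function $\phi_p$ is a multiple of $Q^l_{p,p'}\phi_{p'}$, by a factor at most $1/z_{p,p'}$. For $d(x,x')\le r_{k_1}$, the same-level coupling of length $k_1$ gives

$$Q^l_{p,p'}\phi_{p'}(x)-Q^l_{p,p'}\phi_{p'}(x')=\mathbb E\big[G_{k_1}(X)\{\phi_{p'}(X_{k_1})-\phi_{p'}(X'_{k_1})\}\big]+\mathbb E\big[\{G_{k_1}(X)-R\,G_{k_1}(X')\}\phi_{p'}(X'_{k_1})\big].$$

Apply (A5) to the first term, and (A.1) and (A5) to the second. For more distant points, use $|\phi_p(x)-\phi_p(x')|\le2\|\phi_p\|_\infty$. This yields

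$$\mathrm{Lip}(\phi_p)\le\tfrac12\mathrm{Lip}(\phi_{p'})+C_1(\|\phi_p\|_\infty+\|\phi_{p'}\|_\infty),$$

where $C_1$ does not depend on $q$. By iteration,

$$\mathrm{Lip}(\phi_s)\le2^{-q}\mathrm{Lip}(\phi)+3C_1\sum_{i=0}^q2^{-i}\|\phi_{s+ik_1}\|_\infty .\tag{A.4}$$

For $\phi=\varphi$, each supremum norm is at most $2H$. The second claim follows with $\Gamma=1+2H+12C_1H$.

Now take $\phi=\varphi-c$. For each $p$, the number $c$ is an average of the numbers $\Phi_{p,t}(\delta_x)(\varphi)$. So (A.2) and the definition of $\rho_j$ give

$$\|\phi_p\|_\infty\le H\rho_{t-p}+C_k\Delta_l^\alpha .$$

The sum $\sum_{i\le q}2^{-i}\rho_{(q-i)k_1}$ tends to zero as $q\to\infty$. Choosing $q$ large and then $l_0$ large in (A.4) proves the third claim. ∎

From now on, fix

$$\theta=\frac1{100(1+H+\Gamma)}$$

and the corresponding $k$. Times $s$ are multiples of $k$. Constants $C$ may depend on $k$, but not on $s$, $l$, $S$, $r$ or $J$. We increase $l_0$ when needed.

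Within a block we divide $G_k$ and $Q^l_{s,s+k}$ by $z_{s,s+k}$, which does not affect the algorithms. By (A.3), for $l,l'\ge l_0$, any probability measure $\mu$ and $\|\varphi\|\le1$,

$$|\Phi^l_{s,s+k}(\mu)(\varphi)-c|\le2\theta,\qquad\big\|Q^{l'}_{s,s+k}\big(\varphi-\Phi^l_{s,s+k}(\mu)(\varphi)\big)\big\|\le(1+2\Gamma)\theta .\tag{A.5}$$

For all $j\le k$, (A.1) and (A5) also give

$$\|Q^l_{s,s+j}\varphi\|\le C\|\varphi\|.\tag{A.6}$$

**Lemma A.2.** *For $l\ge l_0$, the map $\Phi^l_{s,s+k}$ contracts $\|\cdot\|$ by a factor $1/2$. Moreover, $\sup Q^l_{s,t}1\le C\inf Q^l_{s,t}1$ for all multiples $t\geq s$ of $k$, and $\sup_n\|\pi_n^l-\pi_n\|\le C\Delta_l^\alpha$.*

*Proof.* For any $j$, write $Q=Q^l_{s,s+j}$ and $\Phi=\Phi^l_{s,s+j}$. Then

$$\big(\Phi(\mu)-\Phi(\mu')\big)(\varphi)=\frac{(\mu-\mu')Q\big(\varphi-\Phi(\mu')(\varphi)\big)}{\mu Q(1)}.\tag{A.7}$$

For $j=k$, (A.3) and (A.5) give the contraction. The second claim follows from the product formula in the proof of Lemma A.1, applied block by block.

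By (A.2), the maps $\Phi^l_{s,s+j}$ and $\Phi_{s,s+j}$ differ by at most $C\Delta_l^\alpha$ when $j\le k$. With the contraction, this gives the last claim at multiples of $k$. Equations (A.6) and (A.7) extend it to the other times. ∎

The next lemma is the usual analysis of a particle filter [8, Chapter 7]. We keep track of both norms of the test function.

**Lemma A.3.** *Consider Algorithm 1 at a level $l\ge l_0$.*

1. *If $\|\varphi\|\le1$ and $1\le j\le k$, then $(\hat\pi_{s+j}-\pi^l_{s+j})(\varphi)$ and $\hat Z_j-Z_j$ have $\mathbb L_2$ norms at most $CS^{-1/2}$. Their means are at most $C/S$ in absolute value.*
2. *If $\|\psi\|\le1$ and $\|\psi\|_\infty\le\Delta_l^\alpha$, then $(\nu_s-\pi_s^l)(\psi)$ has $\mathbb L_2$ norm at most $C\Delta_l^\alpha(\kappa_l/S)^{1/2}$. Its mean is at most $C\Delta_l^\alpha\kappa_l/S$ in absolute value.*

*Proof.* Let $(A_i,B_i)$, $i\le S$, be independent pairs. Suppose that the $B_i$ lie within fixed factors of a common positive number, and that all ratios $A_i/B_i$ lie in one interval of length $o$. Then

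$$\frac{\sum A_i}{\sum B_i}-\frac{\sum\mathbb E[A_i]}{\sum\mathbb E[B_i]}\tag{A.8}$$

has $\mathbb L_2$ norm at most $CoS^{-1/2}$ and mean at most $Co/S$ in absolute value. To see this, subtract a multiple of $B_i$ from $A_i$ so that $\sum\mathbb E[A_i]=0$ and $|A_i|\le oB_i$. Then replace the first denominator by its mean, and bound the resulting error by Cauchy–Schwarz.

The error $(\nu_s-\pi_s^l)(\psi)$ is the sum of the changes in $\Phi^l_{p,s}(\cdot)(\psi)$ caused by the successive sampling and resampling steps. Consider the two steps that end at time $p=s-ik$. By Lemma A.2, each change has the form (A.8) conditionally on the past, with

$$o=o_i\le\min\{2\|\psi\|_\infty,\,2^{-i}\|\psi\|\}.$$

If the scheme is smoothing, (A.7) applied in the last block gives the further bound $o_i\le C2^{-i}\|\psi\|_\infty$.

Split each change into its conditional mean and a martingale difference. The error then has mean at most $C\sum_io_i/S$ in absolute value, and $\mathbb L_2$ norm at most

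$$C\Big(\sum_io_i^2/S\Big)^{1/2}+C\sum_io_i/S .$$

In part 2, we have $\sum_i o_i\le C\kappa_l\Delta_l^\alpha$ and $\sum_i o_i^2\le C\kappa_l\Delta_l^{2\alpha}$. This proves part 2 when $S\ge\kappa_l$. For smaller $S$, use the trivial bound $2\Delta_l^\alpha$ on the error.

For a general $\|\psi\|\le1$, the same bounds are $CS^{-1/2}$ and $C/S$. Part 1 follows from these, (A.6), (A.7), Cauchy–Schwarz, and one more use of (A.8) for the current block. ∎

### A.3 Rate Proofs

Fix $l>l_0$, and write $\delta=\Delta_l^{\beta/2}$ and $\omega=\Delta_l^\alpha\le\delta$. Let $\mathbb E_s$ denote expectation given the history of Algorithm 2 up to time $s$. Put $u=\Lambda_s+\delta$.

Attach to each triple the variable $\zeta=a\chi$, or $\zeta=a$ if the triple is long. The triples are conditionally independent. By (A4), (A5) and the choice of coefficients, $\mathbb E_s[\zeta^2]\le Cu^2/S^2$. Consequently, any sum $T$ over the triples whose terms are bounded by $C\zeta$ satisfies

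$$|\mathbb E_s[T]|\le Cu,\qquad\mathbb E_s\big[(T-\mathbb E_s[T])^2\big]^{1/2}\le CuS^{-1/2}.\tag{A.9}$$

By (A.1), this applies to $\hat F_j(\varphi)$ for $\|\varphi\|\le1$. The definition of a weighted coupling gives

$$\mathbb E_s[\hat F_j]=\nu_s\big(Q^l_{s,s+j}-Q^{l-1}_{s,s+j}\big)+\hat D^l_sQ^{l-1}_{s,s+j}.\tag{A.10}$$

We always have $\hat W_j\ge\hat Z_j/2\ge1/C$. Also $\mathbb E_s[\hat Z_k]\ge1/2$, so Chebyshev's inequality shows that $\hat Z_k<1/4$ has conditional probability at most $C/S$. For $S$ large enough, therefore,

$$\mathbb E_s[\hat W_k^{-2}]^{1/2}\le9.\tag{A.11}$$

**Lemma A.4.** *There are $r>0$ and $S_0$ such that $\sup_s\|\Lambda_s\|_2\le C\delta$ for all $l>l_0$ and $S\ge S_0$.*

*Proof.* Let $K$ be the size of the kept dipoles before division by $\hat W_k$. Let $|m_0|$ be the sum of the absolute weights in $m_0$. The corresponding sum for $m$ is at most $2|m_0|$.

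By Kantorovich–Rubinstein duality and $d\le1$, the optimal plan has cost $\|\Pi m\|$. Hence

$$\hat W_k\Lambda_{s+k}\le K+2r|m_0|+\|\Pi m\|.\tag{A.12}$$

The bounds (A.9) apply to $K$, to $|m_0|$, and to $m_0(A)$ for any measurable set $A$. By (A4), (A5) and (A.3),

$$\mathbb E_s[K]\le2H\theta\Lambda_s+C\delta .$$

It remains to bound $\|\Pi m\|$. Define

$$\bar m_0=\mathbb E_s[m_0],\qquad\pi^\circ=\Phi^l_{s,s+k}(\nu_s),\qquad\bar m=\bar m_0-\bar m_0(1)\pi^\circ .$$

Let $\|\varphi\|\le1$ and $\phi=\varphi-\pi^\circ(\varphi)$, so that $\bar m(\varphi)=\bar m_0(\phi)$. The measure $m_0$ is $\hat F_k$ minus the kept dipoles, and these contribute at most $K$ when tested against $\phi$. Using (A.10), (A.2), (A.5) and $\|\hat D_s^l\|\le\Lambda_s$, we obtain

$$\|\bar m\|\le C\delta+(1+2\Gamma)\theta\Lambda_s+\mathbb E_s[K].$$

Thus $\bar m$ has small norm, although its total variation is only bounded by $Cu$. The map $\Pi$ moves points by at most $r$, so

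$$\|\Pi\bar m\|\le\|\bar m\|+Cru .$$

For the fluctuation, write

$$m-\bar m=(m_0-\bar m_0)-(m_0-\bar m_0)(1)\,\hat\pi_{s+k}-\bar m_0(1)(\hat\pi_{s+k}-\pi^\circ).$$

By (A.9) and (A.8), its value on each of the $J$ cells of $\Pi$ has conditional $\mathbb L_2$ norm at most $CuS^{-1/2}$. So $\|\Pi(m-\bar m)\|$ has conditional $\mathbb L_2$ norm at most $CJuS^{-1/2}$.

The right side of (A.12) is therefore at most

$$\{(1+4H+2\Gamma)\theta+Cr\}\Lambda_s+C\delta$$

plus a variable of conditional $\mathbb L_2$ norm at most $CJuS^{-1/2}$. Use (A.11) for the first part and $\hat W_k\ge1/C$ for the second. By the choice of $\theta$,

$$\mathbb E_s[\Lambda_{s+k}^2]^{1/2}\le\big(0.36+Cr+CJS^{-1/2}\big)\Lambda_s+C\big(1+JS^{-1/2}\big)\delta .$$

Choose $r$ small, which fixes $J$, and then let $S_0$ be a large multiple of $J^2$. We obtain $\|\Lambda_{s+k}\|_2\le\frac12\|\Lambda_s\|_2+C\delta$. Since $\Lambda_0=0$, the result follows. ∎

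### A.4 Convergence Proofs

Put $\tau=(\delta+\omega\kappa_l^{1/2})S^{-1/2}$, and note that $\tau\le CS^{-1/2}$.

Fix $s$ and $1\le j\le k$. We abbreviate $Q=Q^l_{s,s+j}$ and $\bar Q=Q^{l-1}_{s,s+j}$. The symbols $\pi,\hat\pi,D,\hat D$ without a time index refer to level $l$ at time $s+j$. We also drop the index $j$ from $F$, $Z$, $W$ and their estimates.

By Lemma A.2, (A.2) and (A.6), $\|D\|+\|F\|\le C\omega$. After increasing $l_0$, we have $|F(1)|\le Z/4$. Then $W=\max\{Z-F(1),Z/2\}$. With $\Xi=\hat F-F$, it follows that

$$|\hat W-W|\le|\hat Z-Z|+|\Xi(1)|.\tag{A.13}$$

Subtracting (2.1) from its estimate gives the exact identity

$$\hat W(\hat D-D)(\varphi)=\Xi\big(\varphi-\hat\pi(\varphi)\big)-F(1)(\hat\pi-\pi)(\varphi)-(\hat W-W)D(\varphi).\tag{A.14}$$

By (A.10), we can split $\Xi$ as

$$\Xi=\Xi_0+(\hat D_s^l-D_s^l)\bar Q,\qquad\Xi_0=\big(\hat F-\mathbb E_s[\hat F]\big)+(\nu_s-\pi_s^l)(Q-\bar Q).$$

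For $\|\varphi\|\le1$, the function $(Q-\bar Q)\varphi$ has norm at most $C$ and supremum norm at most $C\omega$. So (A.9), Lemma A.4 and Lemma A.3 give

$$\|\Xi_0(\varphi)\|_2\le C\tau,\qquad|\mathbb E[\Xi_0(\varphi)]|\le C\omega\kappa_l/S.\tag{A.15}$$

**Lemma A.5.** *After increasing $l_0$ and $S_0$ if necessary,*

$$e_n:=\sup_{\|\varphi\|\le1}\|(\hat D_n^l-D_n^l)(\varphi)\|_2\le C\tau\qquad\text{for all }n.$$

*Proof.* Divide (A.14) by $\hat W\ge1/C$. By (A.13), (A.15) and Lemma A.3, the last two terms contribute at most $C\tau+C\omega e_s$ to the $\mathbb L_2$ norm. Since $|\hat\pi(\varphi)|\le1$, the part of the first term that contains $\Xi_0$ contributes at most $C\tau$.

The remaining part is

$$\hat W^{-1}(\hat D^l_s-D^l_s)\bar Q\big(\varphi-\hat\pi(\varphi)\big).$$

By (A.6), it contributes at most $Ce_s$. Hence $e_{s+j}\le C(e_s+\tau)$ for every $j\le k$.

For $j=k$, write this part as

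$$(\hat D^l_s-D^l_s)\bar Q(\varphi-c)\cdot\frac1{\hat W}+(\hat D^l_s-D^l_s)\bar Q(1)\cdot\frac{c-\hat\pi(\varphi)}{\hat W}.$$

In each product, the first factor is known at time $s$. By (A.3), these factors have $\mathbb L_2$ norms at most $\theta e_s$ and $\Gamma e_s$. By (A.11), (A.5) and (A.8), the second factors have conditional $\mathbb L_2$ norms at most $9$ and $18\theta+CS^{-1/2}$. Therefore

$$e_{s+k}\le\big(9\theta+18\Gamma\theta+CS^{-1/2}+C\omega\big)e_s+C\tau\le\tfrac12e_s+C\tau .$$

Since $e_0=0$, the lemma follows. ∎

### A.5 Bias Bounds

**Lemma A.6.** *After increasing $l_0$ if necessary,*

$$b_n:=\sup_{\|\varphi\|\le1}\big|\mathbb E[(\hat D_n^l-D_n^l)(\varphi)]\big|\le C(\delta+\omega\kappa_l)/S\qquad\text{for all }n.$$

*Proof.* By Lemma A.5, $\|\Xi(\varphi)\|_2\le C\tau$ for $\|\varphi\|\le1$, and $\|\hat W-W\|_2\le CS^{-1/2}$.

Take expectations in (A.14). Replace $\hat W$ by $W$ on the left, and $\hat\pi(\varphi)$ by $\pi(\varphi)$ in the first term on the right. By Cauchy–Schwarz, these changes cost at most $C\tau S^{-1/2}$. By Lemma A.3, the second term has mean at most $C\omega/S$ in absolute value.

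For the third term, we have

$$\hat W-W=(\hat Z-Z)-\Xi(1)+\big(\hat F(1)-\hat Z/2\big)_+ .$$

Since $F(1)-Z/2\le-Z/4\le-1/C$, the positive part is at most $C\{\Xi(1)^2+(\hat Z-Z)^2\}$. Its mean is thus at most $C/S$. By Lemma A.3 and (A.15), $|\mathbb E[\hat W-W]|\le C(S^{-1}+b_s)$.

Collecting these bounds and using (A.15) once more gives

$$W\big|\mathbb E[(\hat D-D)(\varphi)]\big|\le\big|\mathbb E\big[(\hat D^l_s-D^l_s)\bar Q(\varphi-\pi(\varphi))\big]\big|+C\omega b_s+C\,\frac{\delta+\omega\kappa_l}S .$$

For every $j\le k$, the first term on the right is at most $Cb_s$. For $j=k$, it is at most $(1+2\Gamma)\theta b_s$ by (A.5), and $W\ge1/2$ by (A.3). Hence $b_{s+k}\le\frac12b_s+C(\delta+\omega\kappa_l)/S$. Since $b_0=0$, the result follows. ∎

### A.6 Proofs for the Examples

*Proof of Proposition 4.1.* We use the coupling of [20], both across levels and within a level. Simulate the first path by thinning, and let the second path follow the same skeleton from its own initial value. Set

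$$R=\prod_T\frac{P(U_{T-},U_T;V'_T)}{P(U_{T-},U_T;V_T)},$$

where $T$ runs over the candidate times. Denote their number by $N^\star$.

By (D1), $R$ is the ratio of the densities of the skeleton under the two models. So this is a weighted coupling, and for some $c_P>0$,

$$|\log R|\le c_PN^\star\sup_t|V_t-V'_t| .$$

The variable $N^\star$ is Poisson, so it has all exponential moments. Now (D2) gives (A4) with $\beta=2$. It gives (A5) with $r_k=1/2$ and $\theta_k=e^{-ak}$, because the contraction holds path by path. Allowing $l=\infty$ in the coupling gives (A3) with $\alpha=1$.

For (A2) we use the cone method [4, 21]. Let $\mathcal C(\ell,b)$ be the convex cone of positive functions $\psi$ such that $\log\psi$ is $\ell$-Lipschitz in $v$ and has oscillation at most $b$ on $\mathsf X$. Let $c_g$ bound $\mathrm{Lip}(\log g_n)$. By (D1), from any state each mode is occupied one time unit later with probability at least some $p_0>0$. Put

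$$b=\ell+c_g+\log(1/p_0)+1 .$$

We claim that, for large $\ell$, every $Q_n$ maps $\mathcal C(\ell,b)$ into $\mathcal C(\ell-1,b-1)$. Take $\psi\in\mathcal C(\ell,b)$ and $\phi=g_n\psi$. Then

$$p_0e^{-\ell-c_g}\sup\phi\le M_n\phi\le\sup\phi,$$

which is the required bound on the oscillation.

Next let $x=(u,v)$, $x'=(u,v')$ and $h=|v-v'|$. Let $\mathbb E^\phi$ denote expectation under the coupling from $(x,x')$, tilted by $\phi(X_1)/M_n\phi(x)$. By (D2) and Jensen's inequality,

$$M_n\phi(x')=\mathbb E[R\,\phi(X_1')]\ge M_n\phi(x)\exp\big\{-(\ell+c_g)e^{-a}h-c_Ph\,\mathbb E^\phi[N^\star]\big\}.$$

The tilting density is at most $e^{b+c_g}$. For any $q>0$, another use of Jensen's inequality gives

$$q\,\mathbb E^\phi[N^\star]\le\log\mathbb E^\phi[e^{qN^\star}]\le b+c_g+\lambda^\star e^q .$$

Take $q=2c_P/(1-e^{-a})$. By symmetry in $x$ and $x'$, the Lipschitz constant of $\log M_n\phi$ in $v$ is at most $\frac12(1+e^{-a})\ell+C$, with $C$ independent of $\ell$. This is at most $\ell-1$ for large $\ell$, which proves the claim.

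Let $\psi\in\mathcal C(\ell-1,b-1)$ with $\inf\psi=1$. For a small fixed $\eta>0$, both $\psi-\eta$ and $\eta^{-1}-\psi$ lie in $\mathcal C(\ell,b)$. The smaller cone thus has finite diameter in the Hilbert metric of the larger one.

Birkhoff's theorem [4] states that a linear map of a cone into a subset of diameter $\mathsf D<\infty$ contracts this metric by the factor $\tanh(\mathsf D/4)$. Apply it to the functions $1$ and $\varphi+C$, which lie in the cone when $\|\varphi\|\le1$ and $C$ is large. The Hilbert metric dominates the oscillation of the logarithm of the ratio of two functions. So the oscillation of $Q_{s,s+j}\varphi/Q_{s,s+j}1$ decays geometrically in $j$, uniformly in $s$ and $\varphi$. This proves (A2). ∎

*Proof of Proposition 4.2.* The transition density at time one is continuous and positive on the torus, so it is bounded above and below. The filter then forgets geometrically in total variation [8, Chapter 4], which gives (A2).

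The exact kernel preserves Lipschitz functions. For smooth uniformly elliptic coefficients, the weak error of the Euler scheme is at most $C\Delta_l\|\varphi\|_\infty$ [2]. This gives (A3). Common Brownian increments and $R=1$ give (A4), with $\beta=1$ in general and $\beta=2$ for constant $\sigma$; see [11].

For (A5) we use a spring coupling, as in [10]. Lift both paths to Euclidean space, starting at distance $d(x,x')<1$. Write $\Delta=\Delta_l$, and let $i\le N=k/\Delta$ index the Euler steps, with Brownian increments $\xi_i$. Let $Y_i$ be the first path minus the second, and let $\iota$ be the first index with $|Y_i|>1$. Add the drift $\eta Y_i1_{\{i<\iota\}}$ to the second path, where $\eta\Delta\le1$. Put

$$v_i=\eta\,\sigma(X_i')^{-1}Y_i1_{\{i<\iota\}},\qquad R_i=\exp\Big\{-\sum_{p<i}\big(\langle v_p,\xi_p\rangle+\tfrac12|v_p|^2\Delta\big)\Big\},\qquad R=R_N .$$

The Gaussian change of measure shows that this is a weighted coupling.

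The $v_i$ are bounded, so the $R_i$ have bounded fourth moments. The usual moment estimate for Lipschitz coefficients gives $\mathbb E|Y_i|^4\le C|Y_0|^4$. By Cauchy–Schwarz,

$$\mathbb E[(R-1)^2]=\sum_{i<N}\mathbb E\big[R_i^2(e^{|v_i|^2\Delta}-1)\big]\le C|Y_0|^2 .$$

This proves the first condition of (A5).

For the second condition, there is $C_0$ independent of $\eta$ such that

$$\mathbb E\big[|Y_{i+1}|^2\mid\xi_0,\dots,\xi_{i-1}\big]\le\big(1+C_0\Delta-\eta\Delta1_{\{i<\iota\}}\big)|Y_i|^2 .$$

Iteration gives $\mathbb E[|Y_N|^2;\iota>N]\le e^{-(\eta-C_0)k}|Y_0|^2$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\iota\le N)\le e^{C_0k}|Y_0|^2$. The expected distance at time $k$ is therefore at most

$$\big(e^{-(\eta-C_0)k/2}+e^{C_0k}r_k\big)\,d(x,x').$$

Choose $\eta$ large and $r_k$ small, so that the bracket is at most $\underline g^{\,k}/k$. Since $\underline g^{\,k}\le G_k\le1$, (A5) holds with $\theta_k=1/k$.

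Finally, suppose that $\sigma$ is constant. Given the first path, define the second by $X'_i=X_i-(1-i\Delta)Y_0$. It is an Euler path with the extra drift $b(X_i)-b(X_i')+Y_0$, which is bounded by $C|Y_0|$. The two paths meet at time one. The same change of measure gives

$$|M^l\psi(x)-M^l\psi(x')|\le\|\psi\|_\infty\,\mathbb E|R-1|\le C\|\psi\|_\infty\, d(x,x').$$

So the scheme is smoothing. ∎
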